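# A Short Proof of the Interval-Valued Utility Theorem for Dempster-Shafer Belief Function Lotteries

Claude

*Autonomous unpublished manuscript*

**Abstract.** The aim of this paper is to give a short proof of Denœux and Shenoy's representation theorem for belief function lotteries. The original proof substitutes all $k$ focal sets of a lottery and then evaluates an orthogonal sum with up to $3^k$ focal sets. We substitute a single focal set and reduce immediately. Dempster's rule can then be evaluated by inspection, the two utility bounds do not change, and the theorem follows by induction. The argument never substitutes inside a compound lottery. We also prove a converse to the affine invariance of the utility, and we compare the proof with earlier arguments.

## 1. Introduction

Our purpose is to simplify the proof of the main theorem of Denœux and Shenoy [3, Theorem 4.2], whose work first appeared in a shorter form in [2]. The theorem concerns a decision-maker (DM) who chooses among lotteries described by Dempster-Shafer (D-S) belief functions [1, 10]. Under six assumptions, modeled on Luce and Raiffa's account [8] of von Neumann-Morgenstern (vN-M) utility, each lottery has an interval of expected utilities. One lottery is weakly preferred to another exactly when both endpoints of its interval are at least as large.

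An earlier utility theory, due to Jaffray [6], takes mixtures of belief functions as primitive. In [3], compound lotteries are instead evaluated by conditional embedding and Dempster's rule. Most of the proof there goes into evaluating one such lottery, in which every focal set has been replaced by a reference lottery.

That lottery is not needed. If only one focal set is replaced, all the other branches are deterministic, and Dempster's rule simply redistributes the mass of the replaced set. Repeating this move proves the theorem. The proof uses only the definitions and assumptions recalled below.

The paper is arranged as follows. In Section 2, we recall the D-S operations. In Section 3, we state the assumptions, prove the theorem, and discuss uniqueness. In Section 4, we compare the proof with existing ones and identify the ideas it borrows. In Section 5, we conclude.

## 2. Basic Definitions

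All sets in this paper are finite.

**Definition 1 (Basic probability assignment).** A *basic probability assignment* (BPA) for $\Omega$ assigns nonnegative masses $m(\mathsf a)$, with sum 1, to the nonempty subsets $\mathsf a$ of $\Omega$. The sets of positive mass are its *focal sets*. It is *Bayesian* if these are all singletons. The *deterministic* BPA $\delta_{\mathsf a}$ has $\mathsf a$ as its only focal set.

**Definition 2 (Dempster's rule).** To form the orthogonal sum $m_1\oplus\cdots\oplus m_n$, choose one focal set of each BPA in all possible ways, and add the product of their masses to the mass of their intersection. If some intersections are empty, discard them and renormalize.

We use this rule on products $J\times\mathbf O$, and we call $\{j\}\times\mathbf O$ *row* $j$. A BPA for $J$ enters the rule with each focal set $\mathsf s$ replaced by $\mathsf s\times\mathbf O$. Thus the focal sets of a Bayesian BPA for $J$ become single rows.

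**Definition 3 (Marginalization).** The marginal $m^{\downarrow\mathbf O}$ of a BPA $m$ for $J\times\mathbf O$ is obtained by moving the mass of each focal set to its projection on $\mathbf O$.

**Definition 4 (Conditional embedding [11]).** The *conditional embedding* of a BPA for $\mathbf O$, given $j\in J$, moves the mass of each focal set $\mathsf b$ to
$$(\{j\}\times\mathsf b)\ \cup\ \big((J\setminus\{j\})\times\mathbf O\big).$$
This set restricts row $j$ to $\{j\}\times\mathsf b$ and contains every other row in full.

## 3. Interval-Valued Utility for Belief Function Lotteries

We describe the framework of [3] in Sections 3.1 and 3.2. The theorem is proved in Section 3.3, and Section 3.4 treats uniqueness.

### 3.1. Belief function lotteries

Let $\mathbf O=\{O_1,\dots,O_r\}$ be the set of outcomes. A *belief function (bf) lottery* is a BPA for $\mathbf O$. An outcome $O$ is identified with the lottery $\delta_{\{O\}}$.

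We call $\{O_1\}$, $\{O_r\}$ and $\{O_1,O_r\}$ the *reference sets*. The *reference lottery* $(u,v,w)$ is the bf lottery that gives these sets the masses $u$, $v$ and $w$, where $u+v+w=1$.

A *compound lottery* consists of bf lotteries $m_j$, $j\in J$, called its *branches*, and a first-stage BPA $q$ for $J$. If $e_j$ is the conditional embedding of $m_j$ given $j$, the *reduction* of the compound lottery is the bf lottery
$$\Big(q\oplus\bigoplus_{j\in J}e_j\Big)^{\downarrow\mathbf O}. \tag{1}$$

Let $m$ have focal sets $\mathsf a_1,\dots,\mathsf a_k$, listed in any order. *Substituting* a lottery $\rho$ for $\mathsf a_1$ produces the compound lottery with branches $\rho,\delta_{\mathsf a_2},\dots,\delta_{\mathsf a_k}$ and Bayesian first stage $q(\{j\})=m(\mathsf a_j)$.

### 3.2. Assumptions

The DM has a preference relation $\succsim$ on bf lotteries and compound lotteries, with indifference $\sim$ and strict preference $\succ$. The following are Assumptions 4.1–4.6 of [3], in the same order.

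**Assumption 3.1 (Weak ordering of outcomes).** On $\mathbf O$, the relation $\succsim$ is complete and transitive. The labels are such that $O_1\succsim\cdots\succsim O_r$, and $O_1\succ O_r$.

**Assumption 3.2 (Reduction of compound lotteries).** A compound lottery is indifferent to its reduction.

**Assumption 3.3 (Continuity).** For each nonempty $\mathsf a\subseteq\mathbf O$, there is a reference lottery $\widetilde{\mathsf a}=(u_{\mathsf a},v_{\mathsf a},w_{\mathsf a})$ with $\widetilde{\mathsf a}\sim\delta_{\mathsf a}$. For singletons, $w_{\mathsf a}=0$.

**Assumption 3.4 (Quasi-order).** The relation $\succsim$ is reflexive and transitive.

**Assumption 3.5 (Substitutability).** Let $\mathsf a$ be a focal set of a bf lottery $m$, and let $\rho\sim\delta_{\mathsf a}$ be a reference lottery. Substituting $\rho$ for $\mathsf a$ produces a compound lottery indifferent to $m$.

**Assumption 3.6 (Monotonicity).** For reference lotteries, $(u,v,w)\succsim(u',v',w')$ if and only if $u\ge u'$ and $v\le v'$.

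### 3.3. Representation theorem

With the numbers supplied by Assumption 3.3, define
$$U(m)=\sum_{\emptyset\ne\mathsf a\subseteq\mathbf O}m(\mathsf a)\,u_{\mathsf a},\qquad V(m)=\sum_{\emptyset\ne\mathsf a\subseteq\mathbf O}m(\mathsf a)\,v_{\mathsf a}.$$

**Theorem 3.1 (Interval-valued utility function [3]).** *Under Assumptions 3.1–3.6, any two bf lotteries $m$ and $m'$ satisfy*
$$m\succsim m'\quad\Longleftrightarrow\quad U(m)\ge U(m')\ \text{ and }\ V(m)\le V(m'). \tag{2}$$
*The intervals $[u_{\mathsf a},1-v_{\mathsf a}]$ therefore yield an interval-valued utility $[U(m),1-V(m)]$. The same equivalence holds with $cU+d$ and $cV+d$ in place of $U$ and $V$, for any real $c>0$ and $d$.*

*Proof.* By monotonicity, indifferent reference lotteries are equal, so $\widetilde{\mathsf a}=\delta_{\mathsf a}$ for each reference set $\mathsf a$. Hence
$$U(\rho)=u\quad\text{and}\quad V(\rho)=v\qquad\text{for every reference lottery }\rho=(u,v,w). \tag{3}$$
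For reference lotteries, (2) is thus the monotonicity assumption. By transitivity, it suffices to show that every $m$ is indifferent to a reference lottery with the same $U$ and $V$. We use induction on the number of non-reference focal sets of $m$. If there are none, take $m$ itself.

Otherwise, list the focal sets as $\mathsf a_1,\dots,\mathsf a_k$ with $\mathsf a_1$ non-reference. Substitute $\widetilde{\mathsf a}_1$ for $\mathsf a_1$ and reduce. In (1), the factors $e_2,\dots,e_k$ are deterministic. So Dempster's rule chooses only a row $j$ and a focal set $\mathsf b$ of $\widetilde{\mathsf a}_1$, with mass $m(\mathsf a_j)\,\widetilde{\mathsf a}_1(\mathsf b)$. Since only $e_j$ restricts row $j$, the intersection is
$$\{1\}\times\mathsf b\quad\text{if } j=1,\qquad\qquad \{j\}\times\mathsf a_j\quad\text{if } j>1.$$
It is never empty, so projection on $\mathbf O$ gives the reduction
$$m^*=m(\mathsf a_1)\,\widetilde{\mathsf a}_1+\sum_{j>1}m(\mathsf a_j)\,\delta_{\mathsf a_j}. \tag{4}$$
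By Assumptions 3.5, 3.2 and 3.4, $m\sim m^*$. By (3) and linearity, $U(m^*)=U(m)$ and $V(m^*)=V(m)$. As $m^*$ has one non-reference focal set fewer than $m$, the induction hypothesis applies to it, and (2) follows.

Finally, the map $x\mapsto cx+d$ is strictly increasing, so it changes neither inequality in (2). ∎

If $w_{\mathsf a}=0$ for all focal sets of $m$ and $m'$, then $V=1-U$ at both lotteries and the two inequalities coincide. This is the real-valued case [3, Corollary 4.1].

**Example 1 (Three prizes).** Let $\mathbf O=\{100,50,0\}$, with $\delta_{\{50\}}\sim(0.6,0.4,0)$ and $\delta_{\{50,0\}}\sim(0.1,0.6,0.3)$. The table follows one lottery through the induction. Its utility is $[0.35,0.5]$.

| Lottery | $\{50\}$ | $\{50,0\}$ | $\{100\}$ | $\{0\}$ | $\{100,0\}$ | $U$ | $V$ |
|---|---|---|---|---|---|---|---|
| $m$ | 0.5 | 0.5 | 0 | 0 | 0 | 0.35 | 0.5 |
| $m^*$ | 0 | 0.5 | 0.3 | 0.2 | 0 | 0.35 | 0.5 |
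| $m^{**}$ | 0 | 0 | 0.35 | 0.5 | 0.15 | 0.35 | 0.5 |

**Remark 1.** Substitution is described in words in [3]. Our Bayesian first stage follows the proof given there, and two other natural conventions also lead to (4).

- One may merge equal branches. This matters only if $\widetilde{\mathsf a}_1=\delta_{\mathsf a_j}$ for some $j>1$. The merged row then sends mass $m(\mathsf a_1)+m(\mathsf a_j)$ to $\mathsf a_j$, in agreement with (4).
- One may keep $\mathsf a_2,\dots,\mathsf a_k$ as focal sets of the first stage, with a sure branch for each outcome. The intersection for $j>1$ becomes $\{(O,O):O\in\mathsf a_j\}$, which still projects onto $\mathsf a_j$.

**Remark 2.** By (3), the assumptions force $\{O_1,O_r\}$ to have utility $[0,1]$. The narrower intervals given to this set in Examples 4 and 5 of [3] are therefore incompatible with monotonicity. The theorem is unaffected.

### 3.4. Uniqueness

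In [3], uniqueness up to a strictly increasing affine transformation is spelled out as the last sentence of Theorem 3.1. One may also ask whether affine transformations give all representations. Some condition must tie the two endpoints to a common scale, since $[U,2(1-V)]$ represents the same preferences. It is enough that the best and worst outcomes have precise utilities.

**Proposition 1.** *Suppose Assumptions 3.1–3.6 hold. Let $f\le g$ be real functions on bf lotteries that are linear in the masses, with $f=g$ at $O_1$ and at $O_r$. Suppose that $m\succsim m'$ if and only if $f(m)\ge f(m')$ and $g(m)\ge g(m')$. Then $f=cU+d$ and $g=c(1-V)+d$ for some $c>0$ and $d$.*

*Proof.* Since $O_1\succ O_r$, after a common increasing affine transformation we have $f=g=1$ at $O_1$ and $f=g=0$ at $O_r$. Then $f=g=p$ at $\rho_p=(p,1-p,0)$. Let $\iota=(0,0,1)$. For $p\in[0,1]$, the hypothesis and monotonicity give
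$$p\ge g(\iota)\iff\rho_p\succsim\iota\iff p=1,\qquad p\le f(\iota)\iff\iota\succsim\rho_p\iff p=0.$$
Hence $g(\iota)=1$ and $f(\iota)=0$. By linearity, $(f,g)=(U,1-V)$ on reference lotteries. Both pairs are constant on indifference classes, and each class contains a reference lottery by the proof of Theorem 3.1. So they agree everywhere. ∎

## 4. Comparison with Some Existing Proofs

In this section, we set the argument beside the original proof, the work on reduction formulas, and the proofs of linear utility theorems.

### 4.1. Comparison with Denœux and Shenoy's proof

The only earlier proof of Theorem 3.1 that we know is that of its authors. In [3], it rests on a reduction theorem (Theorem 4.1 there), which begins by substituting all $k$ focal sets. The $k$ conditional embeddings are then combined. The focal sets of their orthogonal sum are indexed by the ordered partitions $(I_1,I_2,I_3)$ of $\{1,\dots,k\}$, with masses
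$$\prod_{i\in I_1}u_{\mathsf a_i}\prod_{i\in I_2}v_{\mathsf a_i}\prod_{i\in I_3}w_{\mathsf a_i}.$$
This BPA is combined with the first stage, and the products are summed out again.

Our proof reaches the same reference lottery and uses monotonicity to compare such lotteries in the same way. It is simpler in two respects.

1. Two non-deterministic embeddings are never combined. The partitions, the $k$-fold products and their summation are replaced by the two cases $j=1$ and $j>1$. Accordingly, Assumption 3.2 is needed only for a Bayesian first stage with at most one non-deterministic branch.
2. There is no chain of compound lotteries. From its second substitution onward, the proof in [3] substitutes inside a compound lottery, although substitutability is stated for bf lotteries. Here every substitution is made in a bf lottery, so the assumption suffices as stated.

### 4.2. Comparison with general reduction formulas

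The combination of conditional belief functions with a prior has been studied by Smets [11], and by Zhou and Cuzzolin [12] in their total belief theorem. It is known that a Bayesian first stage produces a mixture of the branches; see also the comment on mixtures in [3, Section 5.1]. Eq. (4) is a special case of this fact, and we do not claim it as new. Citing the general formula would shorten the proof in [3], but would only move its calculation elsewhere. Our observation is that the special case, which is immediate from the definitions, is enough.

### 4.3. Comparison with proofs of linear utility theorems

Replacing prizes by reference lotteries is the method of Luce and Raiffa [8], who make all substitutions before reducing. Giang and Shenoy [5] adapted it to partially consonant belief functions. Induction on the size of the support is also a standard device in proofs of the vN-M theorem; see, e.g., [7]. We borrow both ideas. For probabilistic lotteries, it hardly matters whether one reduces after each substitution or at the end. Under Dempster's rule, reducing after each substitution removes the main calculation.

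Jaffray [6] obtains a real-valued utility from the mixture-set form of the vN-M theorem, which requires complete preferences. The theorems of Dubra et al. [4] and McCarthy et al. [9] allow incomplete preferences. To apply them here, one would first have to derive their independence and continuity axioms, and then cut the resulting family of utilities down to two. Our proof needs neither step.

## 5. Summary and Conclusions

We have derived Denœux and Shenoy's theorem, under its original assumptions, from one elementary move: the mass of a focal set is redistributed over the three reference sets. The move preserves indifference and both utility bounds. After finitely many moves the lottery is a reference lottery, and monotonicity determines the preference. If the best and worst outcomes have precise utilities, the linear interval-valued representation is unique up to a common increasing affine transformation of its endpoints.
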